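# Yosida Splitting Methods for Split Monotone Variational Inclusions Cannot Both Always Converge and Have a Prescribed Limit in Dimension Three or More

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong convergence theorems for the split monotone variational inclusion problem usually name their limit, such as the solution of least norm, and work under hypotheses that make the sums $V_i+G_i$ maximal monotone. We show that such hypotheses cannot simply be removed by any method, even a discontinuous or randomized one, that accesses the summands only through exact values of their Yosida approximations. Suppose that, in a separable Hilbert space of dimension at least three, a method converges to a solution determined by the sums on all consistent problems with maximal sums. Then it diverges almost surely on some problem with a unique solution. For deterministic methods in infinite dimensions, it suffices to assume this behaviour for continuous affine $V_i$. We also give two algorithms that do not use the operator norm. The first converges strongly on every consistent problem. The second converges strongly to the solution of least norm when the sums are maximal. Finally, in finite dimensions, we characterize the operators $G$ for which a method depending continuously on $V$ can always find the nearest zero of $V+G$.

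## 1. Introduction

Split problems go back to Censor and Elfving [1], who asked for a point of one convex set whose image under a linear map lies in another. Censor et al. [2] replaced the two sets by solution sets of variational inequalities. Moudafi [3] then posed the split monotone variational inclusion problem (in short, $\mathrm{S_pMVIP}$):

$$\text{find } x\in H_1 \text{ such that } 0\in V_1(x)+G_1(x) \text{ and } 0\in V_2(Ax)+G_2(Ax). \tag{1}$$

Here $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces. Throughout this paper, $V_i$ and $G_i$ are maximal monotone and may be set-valued. We denote the solution set by $\Delta$ and call (1) consistent if $\Delta\neq\emptyset$.

Moudafi's algorithm requires $V_1$ and $V_2$ to be inverse strongly monotone. For $V_1=V_2=0$, strongly convergent methods were given by Byrne et al. [4] and by Kazmi and Rizvi [5]. Dilshad et al. [6] weakened Moudafi's hypothesis. They let $V_i:H_i\to H_i$ be merely monotone, assumed that $V_i+G_i$ is maximal, and used the Yosida approximations of these sums to approach the solution $P_\Delta(0)$ of least norm.

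Evaluating the Yosida approximation of a sum is itself an inclusion problem, so one would prefer to use those of the summands. The iteration then makes sense whether or not the sums are maximal. It is natural to ask for a method with both of the following properties.

**(U)** It converges on every consistent problem.

**(P)** On consistent problems with maximal sums, it converges to a solution determined by $A$, $V_1+G_1$ and $V_2+G_2$.

Property (P) covers the solution of least norm, the projection of a fixed anchor, and the limits of viscosity methods.

There is evidence that such a method might exist. For a single sum, the Douglas–Rachford method finds a zero without maximality (Svaiter [7]). So does the strongly convergent method of Alotaibi et al. [8], whose limit is described in terms of solutions and multipliers. For paramonotone operators, solutions and multipliers decouple [9]. For subdifferentials, both the Dykstra-like algorithm [10] and the variational sum of Attouch et al. [11] recover $\partial(\varphi+\psi)$ without a constraint qualification; see also [12].

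We prove that, for general monotone operators, no such method exists. Our results are as follows.

1. If $H_1$ is separable and $\dim H_1\ge3$, every randomized method with property (P) diverges almost surely on a problem with a unique solution (Corollary 12). This follows from a stronger fact: for a suitable fixed $G$, a method that always converges can compute *no nonconstant function of $V+G$* (Theorem 10 and Corollary 11).
2. In separable infinite-dimensional spaces, a deterministic method fails (U) as soon as it has (P) for continuous affine $V_1$ (Theorem 13). These operators satisfy the hypotheses of [6]. By contrast, (U) is compatible with (P) for inverse strongly monotone $V_i$ (Theorem 14). Thus the obstruction appears in the passage from the setting of [3] to that of [6].
3. Each of (U) and (P) can be achieved alone, with strong convergence and without knowledge of $\|A\|$ (Theorems 14 and 15).
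4. If the space is finite-dimensional or $G$ is a normal cone, we determine exactly when a method depending continuously on $V$ can always find the nearest zero of $V+G$ (Theorem 16).

Items 1 and 2 concern methods that see $V_1$ through its Yosida approximations, or equivalently its resolvents. Direct evaluations of $V_1$ are not allowed.

The earlier negative results of this kind that we know concern particular product formulas [13] or splittings of a prescribed algebraic form [14, 15]. Our proofs use resisting oracles in the manner of Nemirovski and Yudin [16], and oscillation arguments like those used for the solvability complexity index [17]. Our algorithms are assembled from known ideas: Spingarn's partial inverse [18], Bruck's iterative regularization [19], and regularization at two different rates, as in [20].

Section 2 collects the tools. Section 3 defines the classes of methods and the two algorithms. Section 4 contains the results and their proofs, and Section 5 gives two examples.

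## 2. Preliminaries

We identify an operator on a real Hilbert space $H$ with its graph. For a maximal monotone $M$ and $\lambda>0$, the resolvent and the Yosida approximation are

$$R^M_\lambda=(I+\lambda M)^{-1},\qquad J^M_\lambda=\lambda^{-1}(I-R^M_\lambda).$$

The pair $(R^M_\lambda p,J^M_\lambda p)$ is the only $(x,a)\in M$ with $x+\lambda a=p$. Hence every maximal monotone operator containing this pair has the same Yosida value at $(\lambda,p)$.

We write $P_C$ and $N_C$ for the projection onto, and the normal cone of, a closed convex set $C$. A mapping $F$ is $\alpha$-inverse strongly monotone, where $\alpha>0$, if $\langle Fx-Fy,x-y\rangle\ge\alpha\|Fx-Fy\|^2$. In that case $I-tF$ is nonexpansive for $0\le t\le2\alpha$. We use Minty's theorem and the other basic facts of [21] freely.

**Lemma 1** (see [22]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\beta_n)a_n+\delta_n$, where $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $\delta_n/\beta_n\to0$. Then $a_n\to0$.*

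**Lemma 2** (see [23]). *The sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other. In finite dimensions, it is maximal if the relative interiors of the domains meet, and in particular if no hyperplane weakly separates the domains.*

**Lemma 3** (see [24]). *Every densely defined monotone linear operator has a single-valued linear extension that is maximal monotone.*

**Lemma 4** (see [25, Section 2.6]). *Let $\Phi:\mathbb R^d\to\mathbb R^d$ be continuous and semialgebraic, with nonempty zero set $Z$. There are $C,m,N>0$ such that $\operatorname{dist}(p,Z)^N\le C(1+\|p\|)^m\|\Phi p\|$ for all $p$.*

**Lemma 5.** *Let $f_n$ be continuous real functions on a complete metric space, and let $a<b$. If $\limsup f_n<a$ on a dense set and $\liminf f_n>b$ on a dense set, then $\{f_n\}$ diverges on a residual set.*

*Proof.* For each $N$, the sets $\bigcup_{n\ge N}\{f_n<a\}$ and $\bigcup_{n\ge N}\{f_n>b\}$ are open and dense. Apply Baire's theorem. □

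## 3. Yosida Splitting Iterative Methods

Our negative results concern the inclusion

$$0\in V(x)+G(x),\qquad x\in H. \tag{2}$$

This is (1) with $H_1=H$, $V_1=V$, $G_1=G$, $V_2=G_2=0$ and any $A$. We allow a method complete knowledge of all the data except $V$.

At step $n$, a **Yosida method** chooses a query $(\lambda_n,p_n)\in(0,\infty)\times H$ and receives the exact answer $J^V_{\lambda_n}(p_n)$. It then outputs a point $\xi_n$ of a separable metric space $Y$. Queries and outputs are arbitrary functions of the answers received so far. We say that the query *reveals* the pair $(R^V_{\lambda_n}p_n,J^V_{\lambda_n}p_n)\in V$.

In a **randomized** method, these functions also depend on a random seed and are jointly measurable. Statements about randomized methods hold for deterministic ones without measurability. Iterations that make finitely many queries per step are included, by repeating outputs. Thus inertia, anchoring, line searches, self-adaptive step sizes and hybrid projections are all allowed.

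A **stable method** is a sequence of maps $V\mapsto\xi_n(V)\in H$, defined when (2) is consistent, such that $\xi_n(V^k)\to\xi_n(V)$ whenever $J_1^{V^k}\to J_1^V$ pointwise. Here one output may use infinitely many values of $J^V_\lambda$. The resolvents of the regularized sums $J^V_{1/n}+J^G_{1/n}$ of [11], evaluated at a fixed point of $H$, are an example.

To state our algorithms for (1), define $F_i=(f_i,g_i)$ on $H_i\times H_i$ by

$$\begin{aligned}
f_i(y,u)&=\tfrac12\big[J_1^{V_i}(y+u)+J_1^{G_i}(y-u)\big],\\
g_i(y,u)&=u-\tfrac12\big[J_1^{V_i}(y+u)-J_1^{G_i}(y-u)\big].
\end{aligned}$$

**Algorithm 1.** Fix $\rho\in(0,1]$, and put $\rho_n=\rho$ and $\tau_n=n^{-1/4}$. Starting from any $(x_1,u_1,v_1)\in H_1\times H_1\times H_2$, let

$$\begin{aligned}
x_{n+1}&=(1-\tau_n^2)x_n-\tau_n\big[f_1(x_n,u_n)+A^*f_2(Ax_n,v_n)\big],\\
u_{n+1}&=(1-\rho_n\tau_n^2)u_n-\tau_n\,g_1(x_n,u_n),\\
v_{n+1}&=(1-\rho_n\tau_n^2)v_n-\tau_n\,g_2(Ax_n,v_n).
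\end{aligned}\tag{3}$$

**Algorithm 2.** Use (3) with $\tau_n=n^{-1/4}$ and $\rho_n=1/\ln(n+2)$.

Both algorithms output $x_n$. They are stable, and they do not use $\|A\|$.

*Remark.* We do not use the step sizes of [6], which as printed require a restriction on $\|A\|$. Indeed, take $H_1=H_2=\mathbb R$, $V_1=G_1=V_2=0$, $G_2=I$, $A=aI$ and $\lambda_i=\tau_n=1$. The first algorithm of [6] then reads $x_{n+1}=(1-a/2)x_n$, which diverges for $a>4$.

## 4. Main Results

We begin with four lemmas. The first says that information collected away from a hyperplane puts essentially no restriction on an operator on the hyperplane itself.

Fix a unit vector $\nu$. Call $K\subset H\times H$ **detached** if $K$ is bounded, $K\cup\{(0,0)\}$ is monotone, and $\inf_{(y,b)\in K}\langle\nu,y\rangle>0$. For a monotone $W$, put

$$W^{[j]}=\{(y,b)\in W:\ \langle\nu,y\rangle\ge1/j,\ \|y\|+\|b\|\le j\}.$$

This set is detached if $(0,0)\in W$.

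A **target** is a monotone set $T\ni(0,0)$ with domain in $\nu^\perp$. We say that $W$ **realizes** $T$ if for every $(x,t)\in T$ there is $c\ge0$ with $t-c\nu\in W(x)$.

**Lemma 6.** *Let $K$ be detached.*

*(i) Every target $T$ is realized by a maximal monotone $W\supset K\cup\{(0,0)\}$ whose domain lies in $\{\langle\nu,\cdot\rangle\ge0\}$.*

*(ii) If $0\ne w\perp\nu$, there is $c\ge0$ such that $K\cup\{(w+\varepsilon\nu,\,w-c\nu)\}$ is detached for all small $\varepsilon>0$.*

*Proof.* (i) For each $(x,t)\in T$, choose $c(x,t)\ge0$ so large that

$$\langle y-x,b-t\rangle+c(x,t)\langle\nu,y\rangle\ge0\qquad\text{for all }(y,b)\in K.$$

Consider the set

$$K\cup\{(x,t-c(x,t)\nu):(x,t)\in T\}\cup\{(0,-c\nu):c\ge0\}.$$

The union of the last two parts is monotone, because $T$ is monotone and the first coordinates are orthogonal to $\nu$. The second part is monotonically related to $K$ by the choice of $c(x,t)$, and the third because $K$ is detached. Let $W$ be a maximal monotone extension of the whole set. For $(y,b)\in W$, we have $\langle y,b+c\nu\rangle\ge0$ for all $c\ge0$, so $\langle\nu,y\rangle\ge0$.

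(ii) Let $m>0$ be a lower bound for $\langle\nu,y\rangle$ on $K$. If $c$ is large, then

$$\langle y-w-\varepsilon\nu,\,b-w\rangle+c(\langle\nu,y\rangle-\varepsilon)\ge0$$

for all $(y,b)\in K$ and $0<\varepsilon\le m/2$. The new pair is also monotonically related to $(0,0)$ once $c\varepsilon\le\|w\|^2$. □

A method with exact answers might reveal pairs on the hyperplane itself. We use one more dimension to prevent this.

For real $s\ne0$, let $m=m(s)$ be the least nonnegative integer with $2^{-m}\le|s|$. For $\theta\in(0,1)$, put

$$h_\theta(s)=\begin{cases}2^{-m}\lceil2^m\theta\rceil,&s>0,\\ \theta,&s=0,\\ 2^{-m}\lfloor2^m\theta\rfloor,&s<0.\end{cases}$$

This function is nondecreasing, takes values in $[0,1]$, and is continuous at $0$. Hence $\Lambda_\theta(s)=[h_\theta(s-),h_\theta(s+)]$ is maximal monotone, and $\Lambda_\theta(0)=\{\theta\}$. If $\theta$ and $\theta'$ lie in the same open dyadic interval of length $2^{-j}$, then

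$$\sup|h_\theta-h_{\theta'}|\le2^{-j},\qquad \Lambda_\theta(s)=\Lambda_{\theta'}(s)\quad\text{for }|s|>2^{-j}. \tag{4}$$

Let $\mu\perp\nu$ be a unit vector, and put $\Pi=\{y\in H:\langle\nu,y\rangle\ge\langle\mu,y\rangle^2\}$. For an operator $W$ on $\mu^\perp$, define an operator on $H$ by

$$M(W,\theta)(x+s\mu)=W(x)+\Lambda_\theta(s)\mu+N_\Pi(x+s\mu),\qquad x\in\mu^\perp,\ s\in\mathbb R. \tag{5}$$

Note that $N_\Pi(x+s\mu)\subset\mathbb R_+(2s\mu-\nu)$.

**Lemma 7.** *Let $H$ be separable, and let $W$ be maximal monotone on $\mu^\perp$ with $\nu\in\operatorname{dom}W$. Then every $M(W,\theta)$ is maximal monotone. Given a randomized Yosida method, the following holds for almost every $\theta$ and every $n$. In the run on $M(W,\theta)$, the probability that the first $n$ revealed pairs lie in $M(W^{[j]},\theta)$ tends to $1$ as $j\to\infty$.*

*Proof.* The product $W\times\Lambda_\theta$ is maximal monotone, and its domain contains $\nu\in\operatorname{int}\Pi$. So Lemma 2 gives maximality.

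Let $\theta$ be irrational. Call a query $(\lambda,p)$ *lucky* if $\langle p,\mu\rangle=\lambda\theta$. Suppose a query reveals $(x+s\mu,a)$. If $s=0$, then (5) gives $\langle a,\mu\rangle=\theta$, so the query is lucky. Thus a query that is not lucky has $s\neq0$, which has two consequences.

(a) Since $\langle\nu,x\rangle\ge s^2>0$, the revealed pair lies in $M(W^{[j]},\theta)$ for all large $j$.

(b) By (4), the revealed pair lies in $M(W,r)$ for some rational $r$. So $M(W,r)$ gives the same answer.

Fix the seed. Consider all runs in which each query is answered by some $M(W,r)$, where the rational $r$ may change from one query to the next. These runs contain only countably many queries in total, and they do not depend on $\theta$. By (b), the first lucky query in the run on $M(W,\theta)$, if there is one, is among them. A lucky query determines $\theta$. Hence, for each seed, only countably many irrational $\theta$ lead to a lucky query.

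By (4) and the nonexpansiveness of resolvents, the resolvents of $M(W,\theta)$ and $M(W,\theta')$ with parameter $\lambda$ differ by at most $\lambda2^{-j}$. So the answer is continuous in $(\theta,\lambda,p)$ for irrational $\theta$, and the run is jointly measurable in $\theta$ and the seed. By Fubini's theorem, for almost every $\theta$ there is almost surely no lucky query.

Finally, each set $M(W^{[j]},\theta)$ is closed. Indeed, along a convergent sequence in it, all three terms in (5) are bounded and the last two lie in a fixed plane, so all three converge along a subsequence. The events in the statement are therefore measurable. By (a), they increase to an event of probability one. □

For stable methods we use density instead. Let $X\ni\nu$ be a finite-dimensional space. Let $\mathcal M$ be the set of maximal monotone operators on $X$ that contain $(0,0)$ and $(\nu,0)$ and have domain in $\{\langle\nu,\cdot\rangle\ge0\}$. By the theorems of Minty and Arzelà–Ascoli, $\mathcal M$ is compact and metrizable under pointwise convergence of resolvents.

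**Lemma 8.** *For every target $T\subset X\times X$, the operators that realize $T$ are dense in $\mathcal M$.*

*Proof.* Let $W\in\mathcal M$. Lemma 6(i) gives $W_j\in\mathcal M$ that contains $W^{[j]}$ and realizes $T$. Any cluster point $W'$ of $\{W_j\}$ contains all $(x,a)\in W$ with $\langle\nu,x\rangle>0$. It suffices to show that it also contains the remaining pairs of $W$, for then $W'=W$.

Let $(x,a)\in W$ with $\langle\nu,x\rangle=0$. The set $\{s\ge0:a+s\nu\in W(x)\}$ is an interval $[0,s_0]$, which is bounded by monotonicity against $(\nu,0)$. For $s>s_0$, the point $x_s=R_1^W(x+a+s\nu)$ satisfies

$$0<\|x_s-x\|^2\le s\langle\nu,x_s\rangle.$$

Hence $(x_s,\,x+a+s\nu-x_s)\in W'$. Letting $s\downarrow s_0$ gives $(x,a+s_0\nu)\in W'$. For every $(y,b)\in W'$, it follows that

$$\langle y-x,b-a\rangle=\langle y-x,b-a-s_0\nu\rangle+s_0\langle\nu,y\rangle\ge0.$$

By maximality, $(x,a)\in W'$. □

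The last lemma concerns (3). Let $Z$ be the set of triples $(x,u,v)$ with

$$u\in V_1(x),\quad -u\in G_1(x),\quad v\in V_2(Ax),\quad -v\in G_2(Ax).$$

Its projection onto the first coordinate is $\Delta$. For $p=(x,u,v)$, put

$$L_1p=(x,u),\quad L_2p=(Ax,v),\quad D_np=(x,\rho_nu,\rho_nv),\quad |p|_n^2=\langle D_np,p\rangle,$$

and let $\Phi=L_1^*F_1L_1+L_2^*F_2L_2$.

**Lemma 9.** *Suppose $\Delta\neq\emptyset$. Then $\Phi$ is inverse strongly monotone with zero set $Z$, so $Z$ is closed and convex and $\Delta$ is convex. For either algorithm, let $q_n$ be the unique zero of $\Phi+\tau_nD_n$. Then $\|(x_n,u_n,v_n)-q_n\|\to0$, and for every $p^*\in Z$,*

$$|q_n|_n\le|p^*|_n,\qquad \sum_{i=1}^2\|F_iL_iq_n\|^2\le\tau_n\|p^*\|^2. \tag{6}$$

*Proof.* If $F_i(y,u)=(f,g)$, then the pairs of $V_i$ and $G_i$ used in computing it are

$$(a,a^*)=(y-f+g,\ u+f-g)\in V_i,\qquad (b,b^*)=(y-f-g,\ -u+f+g)\in G_i. \tag{7}$$

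Thus $F_i(y,u)=0$ exactly when $u\in V_i(y)$ and $-u\in G_i(y)$. Write $\delta$ for the difference of the values at two points. Then (7) gives

$$2\langle\delta F_i,\delta(I-F_i)\rangle=\langle\delta a,\delta a^*\rangle+\langle\delta b,\delta b^*\rangle\ge0.$$

Hence, with $\ell=1+\|A\|^2$,

$$\langle\Phi p-\Phi p',p-p'\rangle\ge\sum_i\|F_iL_ip-F_iL_ip'\|^2\ge\ell^{-1}\|\Phi p-\Phi p'\|^2.$$

Taking $p'=p^*\in Z$ shows that the zero set of $\Phi$ is $Z$. Taking also $p=q_n$ gives

$$\sum_i\|F_iL_iq_n\|^2\le\tau_n\langle D_nq_n,p^*-q_n\rangle\le\tau_n|q_n|_n\big(|p^*|_n-|q_n|_n\big).$$

This proves (6). In particular, $\|q_n\|=O(\rho_n^{-1/2})$.

By monotonicity of $\Phi$ at $q_n$ and $q_{n+1}$,

$$\tau_{n+1}\rho_{n+1}\|q_{n+1}-q_n\|\le\|(\tau_nD_n-\tau_{n+1}D_{n+1})q_n\|=O(\tau_nn^{-1}\rho_n^{-1/2}).$$

Iteration (3) applies to $p_n=(x_n,u_n,v_n)$ the map $\frac12(I-2\tau_n\Phi)+\frac12(I-2\tau_n^2D_n)$, which fixes $q_n$. Once $\tau_n\ell\le1$ and $2\tau_n^2\le1$, its Lipschitz constant is at most $1-\tau_n^2\rho_n$. Therefore, for large $n$,

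$$\|p_{n+1}-q_{n+1}\|\le(1-n^{-1/2}\rho_n)\|p_n-q_n\|+O(n^{-1}\rho_n^{-3/2}).$$

Lemma 1 completes the proof. □

We can now prove the main theorem. It says that one problem can imitate, one after another, any sequence of sums with a common zero.

**Theorem 10.** *Let $H$ be separable. Let $E\subset H$ be a closed affine subspace of dimension at least one and codimension at least two, let $G=N_E$, and let $z\in E$. For each $k\ge1$, let $S_k$ be maximal monotone with $\operatorname{dom}S_k\subset E$ and $0\in S_k(z)$.*

*Suppose that, for each $k$, the outputs of a randomized Yosida method converge in probability to a point $y_k\in Y$ whenever $V+G=S_k$. Then there are a maximal monotone $V$ and integers $n_1<n_2<\cdots$ such that $z$ is the only solution of (2) and, in the run on $V$,*

$$d_Y(\xi_{n_k},y_k)\to0\quad\text{almost surely}.$$

*Proof.* After a translation, $z=0$. Choose orthonormal $\mu,\nu\in E^\perp$ and a dense sequence $\{w_k\}$ in $E\setminus\{0\}$. Each $T_k=\{(x,P_Et):(x,t)\in S_k\}$ is a target in the space $\mu^\perp$.

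*Step 1: a countable family of operators.* Work in $\mu^\perp$, and put $K_1=\{(\nu,0)\}$. Given a detached set $K_k$, use Lemma 6(i) to choose a maximal monotone $W_k\supset K_k\cup\{(0,0)\}$ that realizes $T_k$. Given also a positive integer $j_k$, use Lemma 6(ii) to choose $c_k\ge0$ and $0<\varepsilon_k\le1/k$ such that

$$K_{k+1}=K_k\cup W_k^{[j_k]}\cup\{(w_k+\varepsilon_k\nu,\ w_k-c_k\nu)\} \tag{8}$$

is detached. Make these choices once and for all, for every finite sequence of positive integers. Then $W_k$ depends only on $(j_1,\dots,j_{k-1})$, so only countably many operators arise. Fix one $\theta$ for which the conclusion of Lemma 7 holds for all of them.

For $(x,t)\in S_k$, the set $M(W_k,\theta)(x)$ contains a vector $P_Et-c\nu+\theta\mu$, and $G(x)=E^\perp$. Thus the monotone operator $M(W_k,\theta)+G$ contains $S_k$. By maximality,

$$M(W_k,\theta)+G=S_k. \tag{9}$$

*Step 2: choice of the integers.* Suppose $j_1,\dots,j_{k-1}$ and $n_{k-1}$ have been chosen, with $n_0=0$. Consider the run on $M(W_k,\theta)$. By (9), there is $n_k>n_{k-1}$ such that $d_Y(\xi_{n_k},y_k)\le1/k$ with probability at least $1-2^{-k}$. By Lemma 7, there is $j_k$ such that the first $n_k$ revealed pairs lie in $M(W_k^{[j_k]},\theta)$ with probability at least $1-2^{-k}$.

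*Step 3: the final operator.* Let $W$ be a maximal monotone extension in $\mu^\perp$ of $\{(0,0)\}\cup\bigcup_kK_k$. Put $V=M(W,\theta)$, which is maximal monotone by Lemma 7.

Both $V$ and $M(W_k,\theta)$ contain $M(W_k^{[j_k]},\theta)$. On the second event of Step 2, induction on the queries shows that the two runs with the same seed agree up to step $n_k$. Hence, in the run on $V$,

$$\mathbb P\big(d_Y(\xi_{n_k},y_k)>1/k\big)\le2^{1-k}.$$

The Borel–Cantelli lemma gives the asserted convergence.

*Step 4: the solution set.* Since $\theta\mu\in V(0)\cap E^\perp$, the point $0$ solves (2). Suppose that $w\in E\setminus\{0\}$ also does. By (5), there is $b\in W(w)\cap E^\perp$. Monotonicity against the last pair in (8) gives

$$0\le\langle w_k-w,w_k\rangle-\varepsilon_kc_k-\varepsilon_k\langle\nu,b\rangle.$$

Along a subsequence with $w_k\to w/2$, the upper limit of the right side is at most $-\|w\|^2/4$. This is a contradiction. □

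**Corollary 11.** *Let $H$, $E$ and $G$ be as in Theorem 10. Suppose a randomized Yosida method converges in probability whenever (2) is consistent. Suppose also that, when in addition $V+G$ is maximal, its limit is a nonrandom point $\sigma(V+G)$ depending only on the sum. Then $\sigma$ is constant.*

*Proof.* Let $S=V+G$ be maximal, with a zero $z$. Apply Theorem 10 with $S_k$ alternately equal to $S$ and to $G=0+G$. The method converges on the resulting problem, so $\sigma(S)=\sigma(G)$. □

**Corollary 12.** *Let $H_1$ be separable with $\dim H_1\ge3$, and let $H_2$ and $A$ be arbitrary.*

*(i) If a randomized Yosida method has property (P), with almost sure weak convergence, then there is a problem (1) with exactly one solution on which it almost surely fails to converge weakly.*

*(ii) If the convergence in (P) is strong and the limit is $P_\Delta(0)$, the problem can be chosen so that, almost surely, the cluster points of the outputs fill a ball in a subspace of codimension two.*

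*Proof.* Take $V_2=G_2=0$ and $G_1=N_E$.

(i) Let $E$ be a line, let $y\in E$ be the limit associated with the sum $N_E$, and choose $z\in E\setminus\{y\}$. The limit associated with the sum $N_{\{z\}}$ must be $z$. Apply Theorem 10 to the real outputs $\langle\xi_n,y-z\rangle$, alternating these two sums.

(ii) Let $E$ be a closed linear subspace of codimension two, and let $0\neq z\in E$. Let $\{y_k\}$ be dense in the ball $\{y\in E:\langle y,z-y\rangle\ge0\}$. The point of least norm in the segment $[y_k,z]$ is $y_k$. Apply Theorem 10 with $S_k=N_{[y_k,z]}$. □

Theorem 10 uses (P) for set-valued $V$. The next theorem uses it only for operators allowed in [6].

**Theorem 13.** *Let $H$ be separable and infinite-dimensional, let $E$ be a line, and let $G=N_E$. Suppose that, for every continuous affine monotone $V:H\to H$ for which (2) is consistent, a deterministic Yosida method converges weakly to a solution depending only on $V+G$. Then there is a single-valued, densely defined, affine maximal monotone $V$ for which (2) has exactly one solution and the method does not converge weakly.*

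*Proof.* Translate so that $E=\mathbb Re$, where $\|e\|=1$ and $e$ is the limit associated with the sum $G$. Let $B$ be bounded, linear and monotone, and put $c=\langle Be,e\rangle$. If $c=0$, then $B+G=G$. If $c=1$, then $0$ is the only zero of $B+G$. So in the run on $B$,

$$\langle\xi_n,e\rangle\to1-c\qquad\text{for }c\in\{0,1\}. \tag{10}$$

We maintain a bounded monotone linear $B$ and a finite-dimensional subspace $X$ with $e\notin X$, starting from $B=0$ and $X=\{0\}$. The space $X$ only grows, and $B$ is never changed on it. Adding to $X$ a vector outside $X+\mathbb Re$ preserves the condition $e\notin X$. We use two operations.

*Setting $\langle Be,e\rangle=c$.* Choose $h\perp X$ with $\langle h,e\rangle=1$, and put $Qx=x-\langle h,x\rangle e$. Define $B'$ by

$$\langle B'x,y\rangle=\langle BQx,y\rangle-\langle h,x\rangle\langle BQy,e\rangle+c\langle h,x\rangle\langle h,y\rangle.$$

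Then $B'=B$ on $X$, and $\langle B'x,x\rangle=\langle BQx,Qx\rangle+c\langle h,x\rangle^2$. So $B'$ is monotone and $\langle B'e,e\rangle=c$. Replace $B$ by $B'$.

*Answering the $n$th query $(\lambda,p)$.* Put $x=(I+\lambda B)^{-1}p$ and $X'=X+\mathbb Re$. If $x\in X$ or $x\notin X'$, answer $Bx$ and add $x$ to $X$.

Otherwise, choose unit vectors $f\in X'\cap X^\perp$ and $g\perp X'+BX'$, and put

$$B'=B+2^{-n}\big(\langle\cdot,f\rangle g-\langle\cdot,g\rangle f\big),\qquad x'=(I+\lambda B')^{-1}p.$$

The perturbation is skew and vanishes on $X$. We claim that $x'\notin X'$. If $x'\in X'$, pair the identity $x+\lambda Bx=x'+\lambda B'x'$ with $g$ to get $\langle x',f\rangle=0$. Then $x'\in X$, so $B'x'=Bx'$ and $x=x'\in X$, a contradiction. Replace $B$ by $B'$, answer $B'x'$, and add $x'$ to $X$.

Now proceed in phases. In phase $k$, first set $c=1$ if $k$ is odd and $c=0$ if $k$ is even. Then answer queries until a new output satisfies

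$$|\langle\xi_n,e\rangle-(1-c)|<1/3.$$

This must happen. Otherwise the operators would converge in norm to a bounded monotone $B$ with $\langle Be,e\rangle=c$ that agrees with every answer given, contradicting (10).

Fix a dense sequence $\{d_k\}$ in $H$. At the end of phase $k$, add two vectors to $X$ in turn, each outside the current $X+\mathbb Re$. Choose the first within $1/k$ of $d_k$. Choose the second, $e_k$, within $1/(k(1+\|B\|))$ of $e$. Then $\langle Be_k,e_k\rangle$ and $\langle Be_k,e\rangle$ are within $3/k$ of $c$.

The construction defines a monotone linear operator on a dense subspace. Let $V$ be its extension from Lemma 3. It agrees with all the answers, so $\langle\xi_n,e\rangle$ diverges in the run on $V$.

The point $0$ solves (2). A second solution would give $e\in\operatorname{dom}V$ and $\langle Ve,e\rangle=0$. Then $\langle V(e_k-2e),e_k-2e\rangle\to-1$ along odd $k$, contradicting monotonicity. □

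We next show that each of (U) and (P) can be achieved alone. Separability is no longer needed.

**Theorem 14.** *Let $\Delta\ne\emptyset$. The sequence $\{x_n\}$ of Algorithm 1 converges strongly to a point $x^\rho\in\Delta$, and $x^\rho\to P_{\overline\Delta}(0)$ as $\rho\downarrow0$. If $V_1$ and $V_2$ are inverse strongly monotone, then $x^\rho=P_\Delta(0)$.*

*Proof.* Here $|\cdot|_n$ is a fixed equivalent Hilbert norm. Let $p^\rho$ be the point of $Z$ that minimizes it. By (6), $|q_n|_n\le|p^\rho|_n$ and $\Phi q_n\to0$. Since $\Phi$ is maximal monotone, every weak cluster point of $\{q_n\}$ lies in $Z$, and hence equals $p^\rho$. The norm bound makes the convergence strong. By Lemma 9, $x_n$ converges to the first coordinate $x^\rho$ of $p^\rho$.

For each $(x,u,v)\in Z$, we have $\|x^\rho\|^2\le\|x\|^2+\rho(\|u\|^2+\|v\|^2)$. Thus $\|x^\rho\|\to\operatorname{dist}(0,\Delta)$ as $\rho\downarrow0$, and convexity of $\Delta$ gives $x^\rho\to P_{\overline\Delta}(0)$.

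Finally, let $V_i$ be inverse strongly monotone. Two zeros $y,y'$ of $V_i+G_i$ satisfy $\langle V_iy-V_iy',y-y'\rangle=0$, so $V_iy=V_iy'$. Hence $Z$ is the product of $\Delta$ and a single point, and $x^\rho=P_\Delta(0)$. □

Thus two successive limits always produce $P_{\overline\Delta}(0)$. In the spaces of Corollary 12, one limit does not.

**Theorem 15.** *Let $\Delta\ne\emptyset$, and assume one of the following.*

*(i) For each $i$, either $V_i+G_i$ is maximal, or $V_i$ and $G_i$ are subdifferentials of proper lower semicontinuous convex functions.*

*(ii) The spaces are finite-dimensional and the four operators have semialgebraic graphs.*

*Then the sequence $\{x_n\}$ of Algorithm 2 converges strongly to $P_{\overline\Delta}(0)$. In case (i), this point belongs to $\Delta$.*

*Proof.* Let $y_n$ be the first coordinate of $q_n$. Since $\rho_n\to0$, (6) gives $\limsup\|y_n\|\le\operatorname{dist}(0,\Delta)$. By Lemma 9, it suffices to show that every weak cluster point $\bar y$ of $\{y_n\}$ lies in $\Delta$ in case (i), and in $\overline\Delta$ in case (ii).

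*Case (i).* Fix $i$, and put $w=\bar y$ if $i=1$ and $w=A\bar y$ if $i=2$. Let $(a_n,a_n^*)$ and $(b_n,b_n^*)$ be the pairs (7) at $L_iq_n$. By (6),

$$\|a_n-b_n\|+\|a_n^*+b_n^*\|=O(n^{-1/8}),\qquad\|a_n^*\|=O\big(\sqrt{\ln(n+2)}\big).$$

Moreover, $a_n$ and $b_n$ are bounded and converge weakly to $w$ along a common subsequence. So for every fixed $y\in H_i$,

$$\langle a_n^*,a_n-y\rangle+\langle b_n^*,b_n-y\rangle=\langle a_n^*,a_n-b_n\rangle+\langle a_n^*+b_n^*,b_n-y\rangle\to0. \tag{11}$$

If $s\in V_i(y)$ and $t\in G_i(y)$, the left side of (11) is at least $\langle s,a_n-y\rangle+\langle t,b_n-y\rangle$. Hence $\langle s+t,y-w\rangle\ge0$. If the sum is maximal, it follows that $w$ is a zero of it.

If $V_i=\partial\varphi$ and $G_i=\partial\psi$, choose $y$ and $u$ with $u\in V_i(y)$ and $-u\in G_i(y)$. By (11), the subgradient inequality and lower semicontinuity,

$$\varphi(w)+\psi(w)\le\varphi(y)+\psi(y).$$

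Both $\varphi-\langle u,\cdot\rangle$ and $\psi+\langle u,\cdot\rangle$ are minimized at $y$, and therefore also at $w$. Again $w$ is a zero of the sum.

*Case (ii).* The map $\Phi$ is semialgebraic, $\|\Phi q_n\|=O(n^{-1/4})$, and $\|q_n\|=O(\sqrt{\ln(n+2)})$. Lemma 4 gives $\operatorname{dist}(q_n,Z)\to0$, so $\bar y\in\overline\Delta$. □

We now identify the operators $G$ that cause the obstruction for stable methods. A *supporting hyperplane* of a set is a closed hyperplane that meets the set and has it in one of its closed half-spaces. It may contain the whole set.

**Theorem 16.** *Let $G$ be maximal monotone on $H$, and consider the following statements.*

*(a) For every $x_0\in H$, some stable method converges to $P_{\overline\Delta}(x_0)$ for every maximal monotone $V$ for which (2) is consistent.*

*(b) If $(p,u),(q,v)\in G$, and $p\neq q$ lie in one supporting hyperplane of $\operatorname{dom}G$, then $\langle p-q,u-v\rangle>0$.*

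*Then (a) implies (b). The converse holds if $\dim H<\infty$ or if $G=N_C$. In particular, (a) holds for $G=N_C$ if and only if every supporting hyperplane of $C$ meets $C$ in only one point.*

*Proof.* Suppose (b) fails. Replace $G$ by $G(\cdot+p)-u$ and $V$ by $V(\cdot+p)+u$, so that $(p,u)=(0,0)$. Then $\langle q,v\rangle=0$, and there is a unit vector $\nu\perp q$ with $\langle\nu,\cdot\rangle\le0$ on $\operatorname{dom}G$. For $(y,b)\in G$, $s\in[0,1]$ and $c\ge0$,

$$\langle y-sq,\,b-sv-c\nu\rangle=(1-s)\langle y,b\rangle+s\langle y-q,b-v\rangle-c\langle\nu,y\rangle\ge0.$$

By maximality, $(sq,sv+c\nu)\in G$.

Let $X=\operatorname{span}\{q,v,\nu\}$ and $x_0=q$. For $W\in\mathcal M$, the operator $V=W\circ P_X$ is maximal monotone and depends continuously on $W$, and $0$ solves (2). Consider the targets

$$T_0=\{(0,0),(q,-v)\},\qquad T_1=\{(0,0),(q/2,\,q-v/2)\}.$$

If $W$ realizes $T_0$, then $q\in\Delta$, so $P_{\overline\Delta}(q)=q$. If $W$ realizes $T_1$, then $(q/2,q)\in V+G$, so $\langle x,q\rangle\le\|q\|^2/2$ on $\overline\Delta$. By Lemmas 8 and 5, a stable method that is correct on these two sets diverges for some $W\in\mathcal M$. Hence (a) fails.

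Conversely, assume (b), and translate so that $x_0=0$. If $p,q\in\Delta$, $u\in G(p)\cap(-V(p))$ and $v\in G(q)\cap(-V(q))$, then monotonicity of $V$ and $G$ gives

$$\langle p-q,u-v\rangle=0. \tag{12}$$

*Case 1: $G=N_C$.* By (12), the nonnegative numbers $\langle u,p-q\rangle$ and $\langle v,q-p\rangle$ both vanish. If $p\ne q$, then (b) forces $u=v=0$. So either $\Delta$ is a single point or $Z=\Delta\times\{(0,0)\}$. In both cases Algorithm 1 converges to $P_\Delta(0)$.

*Case 2: $\dim H<\infty$.* Let $\{d_j\}$ be dense in $H$, and put

$$m_n(V)=\min_{\|\nu\|=1}\ \max_{j,k\le n}\ \langle\nu,R_1^Vd_j-R_1^Gd_k\rangle,\qquad\chi_n=\min\{1,\,n\max\{m_n,0\}\}.$$

Let $x_n'$ and $x_n''$ be the outputs of Algorithms 1 and 2. Then $\xi_n=(1-\chi_n)x_n'+\chi_nx_n''$ is a stable method.

If a hyperplane weakly separates $\operatorname{dom}V$ from $\operatorname{dom}G$, then $\chi_n=0$ for all $n$. This hyperplane contains $\Delta$ and supports $\operatorname{dom}G$. By (12) and (b), $\Delta$ is a single point, and Theorem 14 applies.

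Otherwise, compactness of the unit sphere gives $m_n>0$ for some $n$. Since $m_n$ is nondecreasing, $\chi_n=1$ eventually. The sum is maximal by Lemma 2, and Theorem 15 applies. □

The same argument applies to the operator on which [6] is based, the Yosida approximation of the sum. It shows that no continuous regularization can recover this operator for maximal sums and also converge for all pairs with a common zero, even in the plane.

**Corollary 17.** *Let $H=X=\mathbb R^d$ with $d\ge2$, let $G=N_{\nu^\perp}$, and let $0\ne p\perp\nu$. If a stable method converges to $J_1^{V+G}(p)$ for all $V\in\mathcal M$ with $V+G$ maximal, then it diverges on a residual subset of $\mathcal M$.*

*Proof.* If $V$ realizes $\nu^\perp\times\{0\}$, then $V+G=G$ and the limit is $0$. If $V$ realizes $\{0\}\times\nu^\perp$, then $V+G=N_{\{0\}}$ and the limit is $p$. Apply Lemmas 8 and 5. □

## 5. Examples

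**Example 1.** In $\mathbb R^2$, let $G=N_{\mathbb R\times\{0\}}$ and $V(s,t)=c(-t,\,s-1)$, where $c\in\mathbb R$. For every $c$, we have $V+G=G$ and $\Delta=\mathbb R\times\{0\}$. The multiplier at $(s,0)$ is $(0,c(s-1))$. Algorithm 1 therefore selects the minimizer of $s^2+\rho c^2(s-1)^2$, namely

$$x^\rho=\Big(\frac{\rho c^2}{1+\rho c^2},\,0\Big).$$

The limit changes with $c$ although the sum does not. Algorithm 2 converges to $(0,0)$ for every $c$.

**Example 2.** For stable methods, the obstruction occurs even when the unknown resolvent is a projection. In $\mathbb R^3$, put

$$C=[0,1]^2\times\{0\},\qquad\Sigma=[0,1]\times\{(0,0)\},\qquad B(s,t,r)=(-t,\,s-1,\,0).$$

Let $G=B+N_C$ and $V=N_Q$, where $Q$ ranges over the closed convex sets with $\Sigma\subset Q\subset[0,1]^3$. These sets form a compact space in the Hausdorff metric, and $R_1^V=P_Q$ depends continuously on $Q$. The point $(1,0,0)$ always solves (2). If $Q$ is a polytope, then $V+G=B+N_{C\cap Q}$ is maximal.

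Two families of polytopes are dense.

- The first consists of the convex hulls of $\Sigma$ and finitely many points with $r>0$. For these, $\Delta=C\cap Q=\Sigma$ and $P_\Delta(0)=0$.
- The second consists of the polytopes that contain a point $y=(1,t_0,0)$ with $t_0>0$. For these, a solution $x=(s,t,0)$ satisfies $0\le\langle Bx,y-x\rangle=(s-1)t_0$. So $s=1$ and $P_\Delta(0)=(1,0,0)$.

By Lemma 5, every stable method that finds the solution of least norm for all polytopes $Q$ diverges for a residual set of convex sets $Q$.

## 6. Conclusions

From the Yosida approximations of the summands, one can always compute a solution of a consistent $\mathrm{S_pMVIP}$. One can also compute the solution of least norm when the sums are maximal. In separable Hilbert spaces of dimension at least three, no single method does both, and no other selection rule based on the sums does better. For deterministic methods in infinite dimensions, the conflict already arises when inverse strong monotonicity of $V_1$ is weakened to monotonicity. For stable methods in finite dimensions, Theorem 16 identifies exactly which operators $G$ prevent computation of the nearest solution. We have not obtained the corresponding classification for discontinuous methods.
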